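# Adaptive Enrichment Designs for Normal Outcomes that Detect a Targeted Benefit at the Sample Size Required for a Homogeneous Effect

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A randomized trial is usually sized to detect a given average treatment effect, and it can fail when benefit in some subpopulations is cancelled by harm in others. Define the targeted benefit as the gain in population mean outcome from treating exactly those subpopulations that benefit. We require the planned power whenever the targeted benefit is at least the planned effect. The null hypothesis is that no subpopulation benefits. Outcomes are assumed normal with known variances, observed immediately and monitored continuously.

For one-sided level at most 0.1 and power at least 0.8, we prove that the smallest total sample size meeting this requirement is exactly the usual one for a homogeneous standardized effect. This holds for any number $K$ of subpopulations, any prevalences and any amount of harm. It is attained by an explicit adaptive enrichment design that uses linear futility boundaries and the pooled z-test. Replacing continuous monitoring by enrollment in pairs adds fewer than $2K$ participants. For $K\ge2$, no nonadaptive design attains the minimum. With equal prevalences and variances, any design with fixed enrollment quotas must be larger by a factor of order at least $K/(\log K)^3$.

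*Some key words:* Adaptive enrichment design; First-passage time; Least favourable alternative; Maximin power; Optimal treatment rule.

## 1. INTRODUCTION

Tsiatis and Mehta (2003) showed that certain rules for adapting the sample size of a trial can be matched by standard group sequential designs. Rosenblum (2015) showed that the situation differs for rules that adapt the enrolled population. His designs have two subpopulations. They match the power of the pooled z-test when both subpopulations benefit equally, and exceed it when only the first benefits. The standard designs in that comparison must enroll the combined population, and the subpopulation more likely to benefit is known in advance. This leaves open how much protection against heterogeneity adaptation can provide when nothing is known about who benefits.

Let subpopulation $s\in\{1,\dots,K\}$ have prevalence $p_s$ and average treatment effect $\Delta_s$. A conventional trial has power $1-\beta$ when the combined effect $\Delta_C=\sum_s p_s\Delta_s$ equals a clinically meaningful value $\Delta_{\min}$. If treatment can be targeted, its worth to the population is instead

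$$V=\sum_{s=1}^K p_s\max(\Delta_s,0).$$

This is the improvement of the best treatment rule over treating no one. We call it the targeted benefit. It is never smaller than $\Delta_C$, and it can be large when $\Delta_C$ is negative.

We ask how many participants are needed to reject the hypothesis that no subpopulation benefits, with probability at least $1-\beta$, whenever $V\ge\Delta_{\min}$. These alternatives include a modest benefit for everyone, a large benefit in one rare and unknown subpopulation, and any mixture of benefit and harm with the same targeted benefit. With fixed enrollment quotas, the required size can grow almost linearly in $K$.

Our main result is that adaptive enrollment needs no additional participants at all. It is proved for normal outcomes with known variances and continuous monitoring, at level $\alpha\le0.1$ and with $\beta\le0.2$. With a common variance $\sigma^2$, the minimum total sample size is exactly

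$$4\sigma^2\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)\}^2/\Delta_{\min}^2,$$

for every $K$ and all prevalences. This size is needed even when the effect is known to be homogeneous. The homogeneous effect is therefore the least favourable of all alternatives with $V\ge\Delta_{\min}$.

The guarantee concerns showing that some subpopulation benefits, and it does not single one out. In Section 7 we prove that it has a cost for inference about $\Delta_C$, and that some restriction on $\beta$ is necessary. Section 8 gives a counterpart for designs that also adapt the total sample size.

## 2. RELATED WORK

Testing with a pooled statistic after adaptive enrollment appears in Follmann (1997), Rosenblum and van der Laan (2011) and Simon and Simon (2013). Rosenblum (2015) showed that the pooled z-test is most powerful against a homogeneous effect under any of his enrollment rules, and used its uniqueness to derive tradeoffs. Our Lemma 1 is that argument. Dropping subpopulations for futility is also an established practice; see Magnusson and Turnbull (2013).

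Rosenblum, Fang and Liu (2020) and Burnett and Jennison (2021) optimize enrichment designs numerically for two subpopulations. Shao et al. (2026) propose a further enrichment design aimed at increasing power.

Imbens et al. (2026) study the same null hypothesis as we do, with many adaptively sampled arms. They allow unknown variances and non-normal outcomes, and analyze power through a logarithmic regret bound that sums over the arms. Castro (2014) obtains dimension-free detection rates for adaptive sensing of sparse signals. Malloy, Tang and Nowak (2013) determine, up to constant factors, the cost of finding one atypical population. We know of no earlier exact minimax sample size for the alternative $V\ge\Delta_{\min}$.

For nonadaptive sampling, Juditsky and Nemirovski (2002) showed that testing a sign constraint is nearly as hard as estimation. Theorem 1(ii) is a version of this phenomenon, proved by the moment matching method used by Cai and Low (2011) and Wu and Yang (2019).

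The main new tool is Lemma 3, an inequality for sums of Brownian first-passage times. It rests on Lemma 2, whose recursion is the size-biased representation of the stable subordinator of index $1/2$ in Aldous and Pitman (1998). We derive the form that we need directly.

## 3. PROBLEM DEFINITION

### 3.1. Data, Assumptions, and Hypotheses

The prevalences $p_s>0$ are known. Outcomes in subpopulation $s$ are normal, with known variances $\sigma_{s0}^2$ and $\sigma_{s1}^2$ under control and treatment. Half of those enrolled from each subpopulation are assigned to each arm, and outcomes are observed immediately. Define

$$v_s=\{2(\sigma_{s0}^2+\sigma_{s1}^2)\}^{1/2},\quad \theta_s=\frac{\Delta_s}{v_s},\quad \bar v=\sum_s p_sv_s,\quad q_s=\frac{p_sv_s}{\bar v},\quad \delta=\frac{\Delta_{\min}}{\bar v}.$$

With a common variance, $v_s=2\sigma$ and $q_s=p_s$.

Let $\hat\Delta_s(m)$ be the difference in sample means after $m$ participants from subpopulation $s$. The statistic $B_s(m)=m\hat\Delta_s(m)/v_s$ has the law of a unit-variance Brownian motion with drift $\theta_s$, observed at even integers $m$. We treat sample size as continuous, and take $B_1,\dots,B_K$ to be independent Brownian motions with these drifts. Corollary 1 returns to whole participants.

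The parameter $\theta\in\mathbb R^K$ is unrestricted. Writing $x^+=\max(x,0)$, the null hypothesis and the set of alternatives are

$$H_0=\{\theta:\theta_s\le0\text{ for all }s\},\qquad \Omega=\{\theta:V\ge\Delta_{\min}\}=\Big\{\theta:\sum_sq_s\theta_s^+\ge\delta\Big\}.$$

The homogeneous alternative $\omega_C=(\delta,\dots,\delta)$ belongs to $\Omega$. For each probability vector $w$, let $H_w=\{\theta:\sum_sw_s\theta_s\le0\}$. In particular, $H_q$ is the hypothesis $\Delta_C\le0$.

### 3.2. Designs

Let $N_s(t)$ be the number enrolled from subpopulation $s$ when total enrollment is $t$, and let $X_s(t)=B_s\{N_s(t)\}$. A design specifies enrollment proportions, which it may revise at finitely many stopping times using the accrued data and independent randomization. At total sample size $n$, it decides which hypotheses to reject. Except in Section 8, $n$ is fixed.

A design is *standard* if its quotas $N_1(n),\dots,N_K(n)$ are chosen before any outcome is seen. They need not be proportional to the prevalences, and they may be drawn at random. Any final test is allowed.

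Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. We call a design *adequate* if it rejects $H_0$ with probability at most $\alpha$ at every $\theta\in H_0$, and with probability at least $1-\beta$ at every $\theta\in\Omega$.

### 3.3. Statistics

Let $X(t)=\sum_sX_s(t)$, and let $Z=n^{-1/2}X(n)$ be the pooled z-statistic. We use two standard consequences of optional sampling. For every design,

$$X(t)-\sum_s\theta_sN_s(t)\quad\text{is a standard Brownian motion under }P_\theta, \tag{1}$$

and the likelihood ratio of its data is

$$\frac{dP_\theta}{dP_0}=\exp\Big[\sum_s\{\theta_sX_s(n)-\theta_s^2N_s(n)/2\}\Big]. \tag{2}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and

$$n^*=(z_\alpha+z_\beta)^2/\delta^2 .$$

## 4. LOWER BOUNDS ON THE SAMPLE SIZE

**Lemma 1.** *Consider any design of total size $n$, and any test that rejects with probability at most $\alpha$ at $\theta=0$. Its power at $\theta=(x,\dots,x)$, where $x>0$, is at most $\Phi(xn^{1/2}-z_\alpha)$. Equality holds if and only if the test equals $1[Z>z_\alpha]$ almost surely under every $\theta$.*

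*Proof.* At this alternative, (2) equals $\exp(xn^{1/2}Z-nx^2/2)$. By (1), $Z$ is normal with unit variance and mean $xn^{1/2}$, and it is standard normal at $\theta=0$. Apply the Neyman–Pearson lemma, including its uniqueness part. By (2), all the laws $P_\theta$ have the same null sets. ∎

Since $\omega_C\in\Omega$, every adequate design has $n\ge n^*$. Standard designs cannot attain this bound.

**Theorem 1.**

*(i) If $K\ge2$ and $\beta<1/2$, no standard design of total size $n^*$ is adequate.*

*(ii) Suppose the prevalences are equal and the variances are equal. There are constants $C>0$ and $K_0$, depending only on $\alpha$ and $\beta$, such that for $K\ge K_0$ every adequate standard design with nonrandom quotas has total size at least $Cn^*K/(\log K)^3$.*

The proof is in Appendix A.

## 5. DEFINITION OF THE ADAPTIVE ENRICHMENT DESIGN $A^*$

The design $A^*$ has total sample size $n=n^*$ and proceeds as follows.

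1. Begin with all subpopulations open. Enroll from the open subpopulations in proportion to $q_s$. Close subpopulation $s$ as soon as

$$X_s(t)\le\delta N_s(t)-q_sz_\beta n^{1/2}. \tag{3}$$

2. If all subpopulations close before total enrollment reaches $n$, draw one of them at random with probabilities $q_s$. Enroll all remaining participants from it.

3. If $Z>z_\alpha$, reject $H_0$, and also reject $H_w$ for the realized enrollment proportions $w_s=N_s(n)/n$.

With a common variance, the second rejection asserts a positive average effect in the mixture of subpopulations actually enrolled.

The right sides of (3) sum, at $t=n$, to $\delta n-z_\beta n^{1/2}=z_\alpha n^{1/2}$. A closed subpopulation lies exactly on its boundary, and an open one lies above it. Hence the design rejects whenever some subpopulation remains open at the end of step 1. However harmful the treatment is in subpopulation $s$, that subpopulation can put the pooled sum behind its target $\delta t$ by at most $q_sz_\beta n^{1/2}$ during step 1.

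## 6. MAIN THEOREM

**Theorem 2.** *Assume the model of Section 3, with $\alpha\le0.1$ and $\beta\le0.2$. For any $K$, any prevalences and any known variances, the design $A^*$ has the following properties.*

*(i) It strongly controls the familywise Type I error rate at level $\alpha$, for the family consisting of $H_0$ and all $H_w$.*

*(ii) At every $\theta=(x,\dots,x)$ with $x>0$, it has the largest power to reject $H_0$ among all level $\alpha$ designs of the same total size.*

*(iii) At every $\theta\in\Omega$,*

$$P_\theta(A^*\text{ rejects }H_0)\ \ge\ 1-\beta\exp\Big\{-z_\beta(z_\alpha+z_\beta)\Big(\frac{V}{\Delta_{\min}}-1\Big)\Big\}\ \ge\ 1-\beta .$$

*(iv) Its total size $n^*$ is the minimum among all adequate designs. If $K\ge2$, no level $\alpha$ standard design of this size matches its power throughout $\Omega$.*

*Outline of the proof.* Full details are in Appendices B and C. The design can fail only if every subpopulation closes. The total enrollment needed for this is a sum of $K$ independent first-passage times. Its law depends on $\theta$ only through the distribution $F$ that puts mass $q_s$ at $n^{1/2}(\theta_s-\delta)$.

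We show that the logarithm of the probability that all subpopulations close, as a function of $F$, lies everywhere below its tangent at the homogeneous alternative. The tangent is linear in $F$. After accounting for step 2, this reduces the problem to an inequality in one real variable, in which $K$ and the prevalences no longer appear.

The next two results remove, in turn, continuous monitoring and the reopening of a closed subpopulation. Both are proved in Appendix C.

**Corollary 1.** *Let $\alpha\le0.1$ and $\beta\le0.2$. Suppose participants are enrolled in treatment–control pairs, with normal outcomes of known variance observed after each pair. There is an adequate design that always enrolls fewer than $n^*+2K$ participants. Every adequate design of this kind must allow at least $2(1-\alpha-\beta)K$ participants.*

**Corollary 2.** *In the model of Section 3, let $\alpha=0.05$, $\beta=0.2$ and $n\ge2.64^2/\delta^2$; this lower limit is less than $1.13\,n^*$. Run step 1 alone, with $z_{\beta/2}$ in place of $z_\beta$ in (3). Stop without rejection if all subpopulations close, and otherwise reject $H_0$ at total size $n$. This design is adequate.*

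## 7. UNAVOIDABLE COSTS AND RESTRICTIONS

The standard design with quotas $q_sn^*$ tests $\Delta_C\le0$ at level $\alpha$, with power $1-\beta$ at $\omega_C$. Part (i) below shows that this property is incompatible with adequacy at the same size. It is the counterpart of Theorem 3 of Rosenblum (2015). Part (ii) shows that Theorem 2 cannot hold for all $\beta$.

**Theorem 3.** *Let $K\ge2$.*

*(i) Consider any adequate design of total size $n^*$. Every level $\alpha$ test of $\Delta_C\le0$ based on its data has power less than $1-\beta$ at $\omega_C$.*

*(ii) Fix $\alpha$ and $q$. If $1-\beta$ is sufficiently close to $\alpha$, no design of total size $n^*$ is adequate.*

The proof is in Appendix D.

## 8. DESIGNS THAT ALSO ADAPT THE TOTAL SAMPLE SIZE

Rosenblum (2015) asks for results on designs that modify both enrollment and the total sample size. We now let the total size be a stopping time. Define

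$$Y(t)=X(t)-\frac{\delta t}{2},\qquad a=\frac1\delta\log\frac{1-\alpha}{\beta},\qquad b=\frac1\delta\log\frac{1-\beta}{\alpha}.$$

For a positive integer $m$, the design $A_m$ enrolls from one subpopulation at a time. It draws that subpopulation independently from $q$ at the start, and again when $Y$ first reaches each of the levels $-ja/m$, for $j=1,\dots,m-1$. It stops and rejects $H_0$ when $Y$ reaches $b$, and stops without rejection when $Y$ reaches $-a$. The stopping rule is the sequential probability ratio test of $0$ against $\omega_C$.

**Theorem 4.** *In the model of Section 3, suppose $(1-\beta)/\alpha\ge4$. For all sufficiently large $m$, depending on $\alpha$, $\beta$ and $q$, the design $A_m$ is adequate. Among all designs with Type I error at most $\alpha$ at $0$ and power at least $1-\beta$ at $\omega_C$, it minimizes the expected sample size both at $0$ and at $\omega_C$.*

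The optimality statement is the classical one of Wald and Wolfowitz (1948). What is new is that the power requirement extends from $\omega_C$ to all of $\Omega$ with no increase in either expected sample size. The proof is in Appendix E.

## 9. EXAMPLE: A TRIAL OF AN ANTIDEPRESSANT

We use the planning values of Rosenblum (2015). These are $\Delta_{\min}=3$ points on a depression rating scale, $\sigma=8$, $\alpha=0.05$ and $\beta=0.2$, which give $n^*\approx176$. After rounding, rule (3) closes subpopulation $s$ when

$$\hat\Delta_s\le3-179\,p_s/N_s .$$

Table 1 compares $A^*$ with the conventional trial of the same size, which enrolls the combined population and uses the pooled z-test. Every row has $V=3$. The entries for $A^*$ follow from Theorem 2.

*Table 1. Power at total sample size $n^*$, with continuous monitoring.*

| Prevalences | Effects $\Delta_s$ | Conventional trial | $A^*$ |
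|---|---|---|---|
| any | all equal to 3 | 80% | 80% |
| 1/2, 1/2 | 6, 0 | 80% | at least 80% |
| 1/2, 1/2 | 6, −3 | 34% | at least 80% |
| 1/2, 1/2 | 6, −6 | 5% | at least 80% |
| 1/4, 1/4, 1/4, 1/4 | 8, 4, −4, −8 | 5% | at least 80% |

The design of Corollary 2 has the same guarantee with a maximum size of 199. It never reopens a subpopulation, and it may stop early for futility.

## 10. DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

In the model of Section 3, and at conventional error rates, the usual sample size supports a much stronger guarantee than the one for which it is computed. The average effect can be replaced by the benefit of the best treatment rule, without knowing that rule.

The power guarantee is for $H_0$. Rejection does not establish that $V\ge\Delta_{\min}$, and it does not identify an individual subpopulation that benefits. The accompanying claim about the enrolled mixture has its error rate controlled, but we have not shown that it is both made and correct with probability $1-\beta$. We do not know whether a design of size $n^*$ can also name a benefiting subpopulation with that probability under strong familywise error control. We have also not determined the exact set of $(\alpha,\beta)$ for which $n^*$ suffices.

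We assume known variances, immediate outcomes and effects that do not change over time. Sample size counts enrolled participants, and enrichment to a rare subpopulation may lengthen a trial considerably. Step 2 of $A^*$ can reopen a subpopulation whose early results were poor. Where that is unacceptable, Corollary 2 offers an alternative.

The growth with $K$ in Theorem 1(ii) is proved only for nonrandom quotas. For randomized quotas, we prove only that $n^*$ is unattainable.

## REFERENCES

Aldous, D. and Pitman, J. (1998). The standard additive coalescent. *Ann. Probab.* **26**, 1703–1726.

Burnett, T. and Jennison, C. (2021). Adaptive enrichment trials: what are the benefits? *Statist. Med.* **40**, 690–711.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* **20**, 2217–2246.

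Follmann, D. (1997). Adaptively changing subgroup proportions in clinical trials. *Statist. Sinica* **7**, 1085–1102.

Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S. and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30**, 498–527.

Magnusson, B. P. and Turnbull, B. W. (2013). Group sequential enrichment design incorporating subgroup selection. *Statist. Med.* **32**, 2695–2714.

Malloy, M. L., Tang, G. and Nowak, R. D. (2013). The sample complexity of search over multiple populations. *IEEE Trans. Inform. Theory* **59**, 5039–5050.

Rosenblum, M. (2015). Adaptive randomized trial designs that cannot be dominated by any standard design at the same total sample size. *Biometrika* **102**, 191–202. Theorem numbers refer to Johns Hopkins Biostatistics Working Paper 260 (2014).

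Rosenblum, M., Fang, E. X. and Liu, H. (2020). Optimal, two-stage, adaptive enrichment designs for randomized trials, using sparse linear programming. *J. R. Statist. Soc.* B **82**, 749–772.

Rosenblum, M. and van der Laan, M. J. (2011). Optimizing randomized trial designs to distinguish which subpopulations benefit from treatment. *Biometrika* **98**, 845–860.

Shao, J., Gong, A., Shen, J. and Wei, W. (2026). A unified adaptive enrichment design for power enhancement. arXiv:2608.26558.

Simon, N. and Simon, R. (2013). Adaptive enrichment designs for clinical trials. *Biostatistics* **14**, 613–625.

Tsiatis, A. A. and Mehta, C. (2003). On the inefficiency of the adaptive design for monitoring clinical trials. *Biometrika* **90**, 367–378.

Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* **19**, 326–339.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857–883.

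## APPENDIX A. PROOF OF THEOREM 1

*Part (i).* By Lemma 1, an adequate design of size $n^*$ rejects exactly when $Z>z_\alpha$. Fix $s$, set $\theta_s=\delta/q_s$, and set all other effects to $-M$. This vector lies in $\Omega$.

The law of the quotas of a standard design does not depend on $M$. As $M\to\infty$, $Z\to-\infty$ on the event $N_s(n^*)<n^*$. Adequacy therefore requires $P\{N_s(n^*)=n^*\}\ge1-\beta>1/2$. This cannot hold for two different values of $s$.

*Part (ii).* We first construct two priors with matching moments. Put

$$k=\lceil2\log K\rceil,\qquad M=(k/e^3)^{1/2},\qquad x_*=M/k^2,\qquad x_j=M\{\cos(j\pi/k)-1\}/2\quad(0\le j\le k).$$

Lagrange interpolation gives weights $l_j$ such that $P(x_*)=\sum_jl_jP(x_j)$ for every polynomial $P$ of degree at most $k$. The weights sum to one, and $l_j$ has sign $(-1)^j$.

Take $P(x)$ to be the Chebyshev polynomial of degree $k$ evaluated at $1+2x/M$, so that $P(x_j)=(-1)^j$. Then

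$$\sum_j|l_j|=\cosh\{k\operatorname{arccosh}(1+2/k^2)\}\le\cosh2 .$$

Hence $\Lambda=\sum_jl_j^+\le(1+\cosh 2)/2<2.4$. Let $\pi_0$ put mass $l_j^+/\Lambda$ at each $x_j$. Let $\pi_1$ put mass $(-l_j)^+/\Lambda$ at each $x_j$ and mass $1/\Lambda$ at $x_*$. These are probability distributions on $[-M,M]$ with the same first $k$ moments, and $\pi_0$ is supported on $[-M,0]$.

By the Hermite expansion of $\phi(z-x)/\phi(z)$, and since $j!\ge(j/e)^j$,

$$\int\frac{(\pi_1*\phi-\pi_0*\phi)^2}{\phi}\le4\sum_{j>k}\frac{M^{2j}}{j!}\le4\sum_{j>k}e^{-2j}\le e^{-2k}.$$

The two normal mixtures are therefore within $K^{-2}$ in total variation.

Now take an adequate design with nonrandom quotas and total size $n$. At least $K/2$ subpopulations have quota at most $\nu=2n/K$. Raise their quotas to $\nu$, since the test can ignore the extra data. In these subpopulations, draw $\nu^{1/2}\theta_s$ independently from $\pi_i$, and set the other effects to zero. By sufficiency of the final sums, the laws of the data for $i=0$ and $i=1$ are within $1/K$ in total variation.

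Under $i=0$, we have $\theta\in H_0$. The rejection probability under $i=1$ is thus at most $\alpha+1/K$.

Under $i=1$, with probability tending to one, at least $K/5$ effects equal $x_*\nu^{-1/2}$. If $x_*\nu^{-1/2}/5\ge\delta$, then $\theta\in\Omega$ on that event, and the rejection probability is at least $1-\beta-o(1)$. This is impossible for large $K$. Hence $\nu>x_*^2/(25\delta^2)$, that is,

$$n>K/(50e^3k^3\delta^2).$$

Since $\delta^{-2}=n^*/(z_\alpha+z_\beta)^2$, part (ii) follows. ∎

## APPENDIX B. LEMMAS USED IN THE PROOF OF THEOREM 2

Fix $y>0$, and write $c=(2/\pi)^{1/2}$ and $h=\phi(y)/\Phi(-y)$. Below, $\xi,\xi_1,\xi_2,\dots$ are standard normal variables, independent of each other and of everything else.

Let $F$ be a probability distribution on $\mathbb R$ with finite support. For each support point $\eta$, take an independent Brownian motion with drift $\eta$, and consider its first-passage time to $-yF(\{\eta\})$. Let $T_F\in(0,\infty]$ be the sum of these times. For $\lambda>0$,

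$$L_F(\lambda)=Ee^{-\lambda T_F}=\exp\Big[-y\int\{\eta+(\eta^2+2\lambda)^{1/2}\}\,dF(\eta)\Big]. \tag{4}$$

Let $f_F$ be the continuous density of the finite part of $T_F$, and let $U_F(t)=P(T_F\le t)$. Let $R_F$ have the law of $1-T_F$ given $T_F\le1$.

A subscript $0$ refers to the point mass at zero. Thus $T_0$ has the law of $y^2/\xi^2$, and

$$f_0(t)=y(2\pi t^3)^{-1/2}e^{-y^2/(2t)},\qquad U_0(1)=2\Phi(-y).$$

Define

$$W=|\xi|R_0^{-1/2},\qquad D(\eta)=E(|\eta|-W)^+ .$$

Decomposing the density of a standard Brownian motion at time 1 and position $-y$ by its first passage to $-y$ gives $\phi(y)=\int_0^1f_0(t)\{2\pi(1-t)\}^{-1/2}dt$. Consequently,

$$EW=cE(R_0^{-1/2})=h,\qquad D(\eta)\ge(|\eta|-h)^+. \tag{5}$$

**Lemma 2.** *The ratio $f_F/f_0$ is nonincreasing. Hence $R_F$ is stochastically at least as large as $R_0$.*

*Proof.* The first-passage density to a level $-x$ under drift $\eta$ is $e^{-x\eta-\eta^2t/2}$ times the driftless density. Taking convolutions gives

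$$f_F(t)=e^{-y\int\eta\,dF}f_0(t)Q(t),\qquad e^{-Mt}\le Q(t)\le1,$$

where $M$ is the maximum of $\eta^2/2$ on the support of $F$. In particular, $Q(t)\to1$ as $t\to0$.

Let $\kappa(r)=\int e^{-\eta^2r/2}dF(\eta)$. This function is nonincreasing and takes values in $(0,1]$. The Laplace transform of $(2\pi r)^{-1/2}\kappa(r)$ is $\int(\eta^2+2\lambda)^{-1/2}dF$. Differentiating (4) in $\lambda$ and inverting therefore yields

$$tf_F(t)=y\int_0^t\{2\pi(t-u)\}^{-1/2}\kappa(t-u)f_F(u)\,du .$$

Equivalently,

$$Q(t)=\int_0^t\frac{y\,t^{1/2}\exp\{-y^2(u^{-1}-t^{-1})/2\}}{\{2\pi u^3(t-u)\}^{1/2}}\ \kappa(t-u)Q(u)\,du .$$

The substitution $z=y(u^{-1}-t^{-1})^{1/2}$ shows that the fraction is the density of $t/(1+t\xi^2/y^2)$.

Set $t_0=t$ and $t_j=t_{j-1}/(1+t_{j-1}\xi_j^2/y^2)$. Iterating the last display gives

$$Q(t)=E\Big\{Q(t_m)\prod_{j=1}^m\kappa(t_{j-1}-t_j)\Big\}.$$

Since $t_m^{-1}=t^{-1}+y^{-2}\sum_{j\le m}\xi_j^2\to\infty$ almost surely, bounded convergence gives

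$$Q(t)=E\prod_{j=1}^\infty\kappa(t_{j-1}-t_j).$$

For $\zeta\ge0$, both $t/(1+t\zeta)$ and $t-t/(1+t\zeta)$ are nondecreasing in $t$. By induction, each difference $t_{j-1}-t_j$ is nondecreasing in $t_0$. Every factor in the product is thus nonincreasing in $t$, and so is $Q$.

The likelihood ratio ordering is preserved by conditioning on $(0,1]$, and it implies the stated stochastic ordering. ∎

**Lemma 3.** *For every $y>0$ and every finitely supported $F$,*

$$U_F(1)\le2\Phi(-y)\exp\Big[-y\int\{\eta+D(\eta)\}\,dF(\eta)\Big].$$

*Proof.* Define

$$d(\eta,r)=E(|\eta|-|\xi|r^{-1/2})^+=\int_0^{|\eta|}\{2\Phi(ur^{1/2})-1\}\,du, \tag{6}$$

so that $D(\eta)=Ed(\eta,R_0)$. Integration by parts gives

$$\int_0^\infty\lambda e^{-\lambda r}\{2\Phi(ur^{1/2})-1\}\,dr=u(u^2+2\lambda)^{-1/2}.$$

Integrating over $u\in[0,|\eta|]$,

$$\int_0^\infty\lambda e^{-\lambda r}d(\eta,r)\,dr=(\eta^2+2\lambda)^{1/2}-(2\lambda)^{1/2}. \tag{7}$$

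Let $G(r)=\int\{\eta+d(\eta,r)\}\,dF(\eta)$. It is bounded, continuous and nondecreasing on $[0,\infty)$. Write $\hat G$ for its Laplace transform.

For $\epsilon\in[0,1]$, let $F_\epsilon$ be the mixture of $F$, with weight $\epsilon$, and the point mass at zero, with weight $1-\epsilon$. Abbreviate the subscript $F_\epsilon$ to $\epsilon$. By (4) and (7),

$$L_\epsilon(\lambda)=L_0(\lambda)\exp\{-\epsilon y\lambda\hat G(\lambda)\}.$$

The Laplace transform of $U_\epsilon$ is $L_\epsilon(\lambda)/\lambda$, and its derivative in $\epsilon$ is $-yL_\epsilon\hat G$. By Fubini's theorem and uniqueness of Laplace transforms,

$$U_\epsilon(t)-U_0(t)=-y\int_0^\epsilon\int_0^tf_x(u)G(t-u)\,du\,dx .$$

Both sides are continuous in $t$, so the identity holds at $t=1$. There the inner integral equals $U_x(1)EG(R_x)$. It is continuous in $x$, by the continuity theorem for Laplace transforms and because $T_x$ has no finite atoms. Therefore

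$$\frac{d}{d\epsilon}\log U_\epsilon(1)=-yEG(R_\epsilon)\le-yEG(R_0)=-y\int\{\eta+D(\eta)\}\,dF .$$

The inequality uses Lemma 2, applied to $F_\epsilon$, and the monotonicity of $G$. Integrating over $\epsilon\in[0,1]$ proves the lemma. ∎

The last lemma is needed for step 2 of the design. Define

$$J(x)=cx-\{2\Phi(x)-1\}=c\int_0^x(1-e^{-u^2/2})\,du .$$

The function $J$ is odd and increasing.

**Lemma 4.** *If $y\ge0.84$, then $J(\eta)\le yD(\eta)$ for all $\eta\ge0$.*

*Proof.* *Reduction to $y=0.84$.* Let $\Gamma$ have the law of $\xi^2-y^2$ given $\xi^2\ge y^2$. Its density at $x>0$ is proportional to $(x+y^2)^{-1/2}e^{-x/2}$, so $\Gamma$ increases with $y$ in likelihood ratio order. The variable $y^2R_0$ has the law of $y^2\Gamma/(y^2+\Gamma)$, which therefore increases stochastically with $y$.

By concavity, $y\{2\Phi(x/y)-1\}$ is nondecreasing in both $y>0$ and $x\ge0$. Taking $x=uyR_0^{1/2}$ and using (6) shows that $yD(\eta)$ is nondecreasing in $y$. It thus suffices to treat $y=0.84$, for which $1.39<h<1.40$.

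*The range $\eta\ge2$.* The density $f_0$ decreases on $[y^2/3,\infty)$, and $y^2/3<1/4$. Hence the density of $R_0$ on $[0,3/4]$ is at least $f_0(1)/U_0(1)=yh/2$. For $u\ge2$,

$$P(W>u)=P(R_0<\xi^2/u^2)\ge\frac{yh}{2u^2}E\min(\xi^2,3)\ge\frac{3yh}{8u^2},$$

where the last step uses $\min(x,3)\ge x-x^2/12$.

By (5), $D(\eta)=\eta-h+\int_\eta^\infty P(W>u)\,du$. For $\eta\ge2$, it follows that

$$
\begin{aligned}
yD(\eta)-J(\eta)&\ge(y-c)\eta+\frac{3y^2h}{8\eta}-(yh-1)-2\Phi(-2)\\
&\ge0.042\,\eta+0.36/\eta-0.176-0.046\\
&\ge2(0.042\times0.36)^{1/2}-0.222\ >\ 0 .
\end{aligned}
$$

*The range $0<\eta\le2$.* By (6), $D'$ is concave on $[0,\infty)$ and vanishes at zero. Thus $D(\eta)/\eta^2$ is nonincreasing.

We next show that $J(\eta)/\eta^2$ is nondecreasing on $(0,2]$. Its derivative has the sign of $\psi(\eta)=\eta J'(\eta)-2J(\eta)$. We have $\psi(0)=\psi'(0)=0$ and

$$\psi''(\eta)=c\eta(1-\eta^2)e^{-\eta^2/2}.$$

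So $\psi$ is nonnegative on $[0,1]$ and concave on $[1,2]$. Also,

$$\psi(2)=2\{2\Phi(2)-1\}-2c(1+e^{-2})>1.90-1.82>0 .$$

Hence $\psi\ge0$ on $[0,2]$. Using the inequality already proved at $\eta=2$,

$$J(\eta)/\eta^2\le J(2)/4\le yD(2)/4\le yD(\eta)/\eta^2. \qquad ∎$$

## APPENDIX C. PROOFS OF THEOREM 2 AND ITS COROLLARIES

*Proof of Theorem 2.* If the design rejects a true hypothesis, then $Z>z_\alpha$ and $\sum_s\theta_sN_s(n)\le0$. The Brownian motion in (1) then exceeds $z_\alpha n^{1/2}$ at time $n$, an event of probability $\alpha$. This proves (i). Part (ii) is Lemma 1.

For (iii), put

$$y=z_\beta,\qquad\mu=\delta n^{1/2}=z_\alpha+y,\qquad\eta_s=n^{1/2}\theta_s-\mu,$$

and let $F$ assign mass $q_s$ to $\eta_s$. The assumptions give $y>0.84$ and $z_\alpha>1.28$.

The process $n^{-1/2}\{B_s(nu)-\delta nu\}$, $u\ge0$, is a Brownian motion with drift $\eta_s$. Subpopulation $s$ closes when this process reaches $-q_sy$. By (4), the enrollment needed to close every subpopulation, divided by $n$, has the law of $T_F$.

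If $T_F>1$, the design rejects, as shown in Section 5. Suppose instead that $T_F=1-r<1$. At the end of step 1, $X(t)-\delta t$ equals exactly $-yn^{1/2}$. The design then fails to reject if and only if the increment of $X(t)-\delta t$ during step 2 is nonpositive. By the strong Markov property, this has conditional probability $\int\Phi(-\eta r^{1/2})\,dF(\eta)$.

Define $g(\eta)=E\{1-2\Phi(\eta R_F^{1/2})\}$. By Lemma 3, the inequality $1+x\le e^x$, and $\Phi(-y)=\beta$,

$$P_\theta(Z\le z_\alpha)=\frac{U_F(1)}2\Big(1+\int g\,dF\Big)\le\beta\exp\Big[\int\{g(\eta)-y\eta-yD(\eta)\}\,dF(\eta)\Big]. \tag{8}$$

Let $\gamma=cE(R_F^{1/2})$. By Lemma 2, Jensen's inequality and (5),

$$\gamma\ge cE(R_0^{1/2})\ge c/E(R_0^{-1/2})=c^2/h .$$

We claim that, for every real $\eta$,

$$g(\eta)-y\eta-yD(\eta)\le-(y+\gamma)\max(\eta,-\mu). \tag{9}$$

Observe that $g(\eta)+\gamma\eta=EJ(\eta R_F^{1/2})$. There are three cases.

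*Case $\eta\ge0$.* Since $R_F\le1$, Lemma 4 gives $g(\eta)+\gamma\eta\le J(\eta)\le yD(\eta)$. This is (9).

*Case $-\mu\le\eta<0$.* Here $g(\eta)+\gamma\eta\le0\le yD(\eta)$, which again gives (9).

*Case $\eta<-\mu$.* By (5) and $g\le1$, the left side of (9) is at most $1+yh$. It suffices to show that $y(\mu-h)+\gamma\mu\ge1$. The normal mean excess $h-y=E(\xi-y\mid\xi>y)$ decreases in $y$, and it is below $0.56$ at $y=0.84$. Hence $\mu-h=z_\alpha-(h-y)>0.72$. In particular $\mu>h$, so $\gamma\mu\ge c^2$. Therefore

$$y(\mu-h)+\gamma\mu\ge0.84\times0.72+2/\pi>1 .$$

This proves (9).

Finally, for $\theta\in\Omega$,

$$\int\max(\eta,-\mu)\,dF=n^{1/2}\sum_sq_s\theta_s^+-\mu=\mu\,(V/\Delta_{\min}-1)\ge0. \tag{10}$$

Combining (8), (9), (10) and $\gamma\ge0$ proves (iii). Part (iv) follows from (i), (iii), Lemma 1 and Theorem 1(i). ∎

*Proof of Corollary 1.* Complete pairs reveal $B_s$ at even integers. Fill in the path between these points with simulated Brownian bridges, whose law does not depend on $\theta_s$. The completed paths are independent Brownian motions with the correct drifts.

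Run $A^*$ on these paths, enrolling a new pair whenever the design needs to read a path beyond its last observed point. Subpopulation $s$ contributes $2\lceil N_s(n^*)/2\rceil<N_s(n^*)+2$ participants. The rejection probability is exactly that of $A^*$, which proves the first statement.

For the second, suppose a design enrolls at most $m$ pairs. Under $\theta=0$, some subpopulation $s$ is sampled with probability at most $m/K$. Changing $\theta_s$ to $\delta/q_s$ gives a point of $\Omega$, and it does not affect the trial unless $s$ is sampled. Hence $1-\beta\le\alpha+m/K$. ∎

*Proof of Corollary 2.* Put $y=z_{0.1}\approx1.2816$ and $\mu=\delta n^{1/2}\ge2.64$, and define $F$ as above. The design rejects exactly when $T_F>1$.

First-passage times to negative levels are nondecreasing in the drift. The Type I error is therefore largest at $\theta=0$, where it equals

$$\Phi(y-\mu)-e^{2\mu y}\Phi(-y-\mu).$$

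For the same reason, this expression decreases in $\mu$. At $\mu=2.64$, it is less than $0.0873-0.0379<0.05$.

Here $h<1.76<\mu$, so (5) gives $\eta+D(\eta)\ge\max(\eta,-h)\ge\max(\eta,-\mu)$. By Lemma 3 and (10), $U_F(1)\le2\Phi(-y)=0.2$ throughout $\Omega$. ∎

## APPENDIX D. PROOF OF THEOREM 3

By Lemma 1, an adequate design of size $n^*$ rejects $H_0$ exactly when $Z>z_\alpha$.

*Part (i).* By the same lemma, a level $\alpha$ test of $\Delta_C\le0$ with power at least $1-\beta$ at $\omega_C$ must also equal $1[Z>z_\alpha]$. Take $\theta_1=\delta/q_1$ and $\theta_2=-\delta/q_2$, with all other effects zero. Then $\Delta_C=0$ and $\theta\in\Omega$. The test would reject a true hypothesis with probability at least $1-\beta>\alpha$, a contradiction.

*Part (ii).* Rescale so that $n^*=1$, and hence $\delta=z_\alpha+z_\beta$. Let $c_0=\Phi(z_\alpha)-\Phi(z_\alpha-1/2)$ and $q_{\min}=\min_sq_s$. Suppose an adequate design exists.

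Divide the subpopulations into two nonempty groups. For one of them, say $I$, the event

$$\mathcal E=\{z_\alpha-1/2<Z\le z_\alpha,\ N_I\ge1/2\},\qquad N_I=\sum_{s\in I}N_s(1),$$

has $P_0(\mathcal E)\ge c_0/2$.

Let $\theta'$ equal $-1$ on $I$ and zero elsewhere. By (2), $E_{\theta'}\{(dP_0/dP_{\theta'})^2\}\le e$. The Cauchy–Schwarz inequality then gives $P_{\theta'}(\mathcal E)\ge c_0^2/(4e)$.

Under $\theta'$, the variable $Z+N_I$ is standard normal by (1). It exceeds $z_\alpha$ on each of the disjoint events $\mathcal E$ and $\{Z>z_\alpha\}$. Thus

$$P_{\theta'}(Z>z_\alpha)\le\alpha-c_0^2/(4e).$$

Now raise the effects outside $I$ to $\delta/q_{\min}$. This gives a point of $\Omega$. By (2) and Pinsker's inequality, it changes probabilities by at most $\delta/(2q_{\min})$. As $1-\beta\downarrow\alpha$, we have $\delta\to0$. The power at this point is then less than $\alpha$, which contradicts adequacy. ∎

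## APPENDIX E. PROOF OF THEOREM 4

Put $\epsilon=a/m$. Round $j\in\{0,\dots,m-1\}$ begins at $Y=-j\epsilon$, at distance $u_j=b+j\epsilon\in[b,a+b]$ from the rejection boundary. A Brownian motion with drift $x$ rises by $u$ before it falls by $\epsilon$ with probability

$$\rho_\epsilon(x,u)=\frac{1-e^{-2x\epsilon}}{1-e^{-2x(u+\epsilon)}},$$

defined by continuity at $x=0$. This probability increases in $x$. The design fails to reject with probability

$$\prod_{j=0}^{m-1}\Big\{1-\sum_sq_s\rho_\epsilon(\theta_s-\delta/2,u_j)\Big\}. \tag{11}$$

At $0$ and at $\omega_C$, the process $Y$ has constant drift $-\delta/2$ and $\delta/2$, respectively. There (11) equals $1-\alpha$ and $\beta$. By monotonicity, the Type I error is at most $\alpha$ throughout $H_0$.

The function $\rho_\epsilon(x,u)/\epsilon$ extends analytically to $\epsilon=0$, where it equals

$$\rho(x,u)=x+x\coth(xu).$$

It therefore converges to $\rho$, together with its first two derivatives in $x$, uniformly on compact subsets of $\mathbb R\times(0,\infty)$. The second derivative of $\rho$ in $x$ is strictly positive. The tangent to $\rho(\cdot,u)$ at $\delta/2$, evaluated at $-\delta/2$, equals

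$$-\frac{\delta\,(e^{\delta u}-1-2\delta u)}{4\sinh^2(\delta u/2)}.$$

This is negative for $u\ge b$, because $\delta b\ge\log4$.

Let $\bar\theta=\delta/q_{\min}$. It follows that, for all sufficiently large $m$ and every $j$, the function $x\mapsto\rho_\epsilon(x-\delta/2,u_j)$ is convex on $[0,\bar\theta]$, and its tangent $\ell_j$ at $x=\delta$ satisfies $\ell_j(0)<0$. Since $\rho_\epsilon$ is also positive and increasing,

$$\rho_\epsilon(x-\delta/2,u_j)\ge\ell_j\{\min(x^+,\bar\theta)\}\quad\text{for all real }x .$$

For $\theta\in\Omega$, we have $\sum_sq_s\min(\theta_s^+,\bar\theta)\ge\delta$, since any truncated term is by itself at least $\delta$. The function $\ell_j$ is affine and nondecreasing, so

$$\sum_sq_s\rho_\epsilon(\theta_s-\delta/2,u_j)\ge\ell_j(\delta)=\rho_\epsilon(\delta/2,u_j).$$

Each factor in (11) is thus at most its value at $\omega_C$. Hence (11) is at most $\beta$, and $A_m$ is adequate.

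It remains to prove optimality. Write $\mathrm{kl}(x,x')$ for the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $x'$. Consider any design that meets the error constraints at $0$ and $\omega_C$, and let $\tau$ be its total size. When $E_0\tau$ is finite, (1) and (2) at time $\tau$ show that the divergence of $P_0$ from $P_{\omega_C}$ is $\delta^2E_0\tau/2$. The same holds with the two laws exchanged. The data processing inequality gives

$$E_0\tau\ge2\delta^{-2}\,\mathrm{kl}(\alpha,1-\beta),\qquad E_{\omega_C}\tau\ge2\delta^{-2}\,\mathrm{kl}(1-\beta,\alpha).$$

For $A_m$, the error probabilities are exactly $\alpha$ and $\beta$, and the terminal likelihood ratio $e^{\delta Y(\tau)}$ is a function of the decision. Both inequalities are therefore equalities. ∎
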